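# On the Distance from Earth Mover's Intersection to Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earth mover's intersection (EMI) scores two sets by the best matching of their elements under a ground kernel. It is positive definite only in special cases, so kernel methods must replace it by an approximation. We determine how good that approximation can be. For $N$ sets of $n$ elements and a ground kernel within $\epsilon$ of the discrete kernel, the optimal worst-case multiplicative error is $\Theta(\min\{n,\sqrt N,1+\epsilon N\})$. If $N$ is unrestricted it is exactly $n$, the error of simply summing over all pairs of elements. For radial ground kernels we prove a dichotomy. Under a doubling condition, the optimal error is at most polylogarithmic in $n$. For every other radial kernel, including the Gaussian, Laplace, and Matérn kernels, it is $\Omega(n/\log^2 n)$. For the Gaussian kernel, an error of $n^{1-\delta}$ is already forced in dimension $O_\delta(\log n)$.

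## I. Introduction

The subject of this paper is how closely a positive definite (PD) kernel can follow an optimal matching. Gardner et al. [1] introduced earth mover's intersection as the similarity that corresponds to the earth mover's distance (EMD). They showed that it reduces to set intersection, and is therefore PD, when elements are compared by the discrete kernel. They also hypothesized that it stays PD for ground kernels close enough to the discrete one, and they gave a transformation that brings a kernel closer to discrete each time it is applied.

On ordinary sets, EMI is the optimal assignment kernel of Fröhlich et al. [2]. Vert [3] showed that this kernel is indefinite on six pairs of points in the plane, for a Gaussian ground kernel of any bandwidth. A small bandwidth thus already disproves the hypothesis in its exact form. Kriege et al. [4] proved definiteness for ground kernels induced by a hierarchy. For other ground kernels one turns to PD substitutes, such as Haussler's sum over all pairs of elements [5] or the pyramid match kernel of Grauman and Darrell [6].

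A counterexample does not say how much a substitute must lose. In Vert's example a constant factor suffices. We measure the loss multiplicatively, as Chierichetti et al. [7] did for approximation by locality sensitive hashing. Collision probabilities form PD kernels, so our lower bounds apply to hashing as well.

Earlier lower bounds address different questions. Khot and Naor [8] and Naor and Schechtman [9] bounded the distortion of the *distance* EMD in $L_1$, and their bounds are at most logarithmic in the size of the sets. Jayaram [10] and Jayaram et al. [11] bounded the *dimension* needed to approximate the related Chamfer similarity additively by inner products. Our bounds concern the similarity itself and allow feature spaces of any dimension, chosen after the data are seen. We know of no earlier lower bound for this problem that grows with $n$.

### A. Our Contributions

- In Section III, we find the optimal worst-case error up to an absolute constant, simultaneously in the size of the sets, their number, and the distance $\epsilon$ from the discrete kernel. For every $\epsilon>0$, its supremum over collections of $n$-element sets is exactly $n$. The hypothesis of [1] therefore fails by the largest possible factor.
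- In Section IV, we divide all continuous radial kernels that are PD in every dimension into two classes. In one the error is $(\log n)^{O(1)}$, and in the other it lies between $n/(2000\log^2n)$ and $n$. The lower bound survives any number of applications of the transformation of [1] to the ground kernel.
- In Appendices B and C, we refine one example from each class. The Gaussian kernel forces error $n^{1-\delta}$ in logarithmic dimension, and the kernel $(1+\|x-y\|^2)^{-\gamma}$ has optimal error $(\log n)^{\gamma+o(1)}$.

Section II fixes the notation.

## II. Preliminaries

Throughout, $\log$ has base 2 and $[m]=\{1,\dots,m\}$. For matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order.

### A. Kernels

A symmetric kernel is *PD* if all its kernel matrices are positive semidefinite. Equivalently, it has the form $\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a Hilbert space. A *ground kernel* is a PD kernel $K$ with non-negative values. It is *$\epsilon$-discrete* if $K(x,x)=1$ and $K(x,y)\le\epsilon$ for $x\ne y$.

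By a theorem of Schoenberg [12], a continuous kernel $\psi(\|x-y\|^2)$ is PD on $\mathbb R^d$ for every $d$ if and only if
$$\psi(s)=\int_{[0,\infty)}e^{-\lambda s}\,d\nu(\lambda)\tag{1}$$
for a finite non-negative measure $\nu$. When $\nu\neq0$ we call $\psi$ a *profile*. Profiles are positive and non-increasing, and they are log-convex by Hölder's inequality.

**Definition 1.** A profile is *doubling* if $\sup_{s\ge0}\psi(s)/\psi(2s)<\infty$.

A doubling profile decays at most polynomially. Hence the Gaussian, Laplace, and Matérn profiles are not doubling.

### B. Multisets and Earth Mover's Intersection

A *multiset* $A$ is a finitely supported density $\chi_A\ge0$. We write $\mu_A(Y)=\sum_{a\in Y}\chi_A(a)$, and $\mu(A)$ for the total mass. An *$n$-set* is a multiset supported on at most $n$ points. A *flow* from $A$ to $B$ is a function $f\ge0$ with $\sum_bf(a,b)\le\chi_A(a)$ and $\sum_af(a,b)\le\chi_B(b)$. We use the maximum-cost form of EMI from [1],
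$$\mathit{EMI}(A,B)=\max_f\sum_{a,b}f(a,b)K(a,b).$$
Since $K\ge0$, the maximum is attained by a flow of total mass $\min\{\mu(A),\mu(B)\}$. All our lower bounds use multisets of equal mass, so they do not depend on how excess mass is treated.

The inequality $2K(a,b)\le K(a,a)+K(b,b)$ gives
$$\mathit{EMI}(A,A)=\sum_a\chi_A(a)K(a,a).\tag{2}$$
Linear programming duality gives
$$\mathit{EMI}(A,B)=\min\Big\{\sum_a\chi_A(a)\alpha(a)+\sum_b\chi_B(b)\beta(b)\Big\},\tag{3}$$
where the minimum is over $\alpha,\beta\ge0$ with $\alpha(a)+\beta(b)\ge K(a,b)$ on the supports.

The *sum kernel*
$$S(A,B)=\sum_{a,b}K(a,b)\min\{\chi_A(a),\chi_B(b)\}=\int_0^\infty\sum_{\chi_A(a)>t}\ \sum_{\chi_B(b)>t}K(a,b)\,dt\tag{4}$$
is PD, because the integrand is an inner product of sums of feature vectors. For the discrete kernel, $S$ is the *intersection kernel* $\sum_a\min\{\chi_A(a),\chi_B(a)\}$.

### C. Distortion

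**Definition 2.** The *distortion* of a finite collection of multisets is the least $\Delta\ge1$ for which some PD kernel $P$ on the collection satisfies
$$\mathit{EMI}\le P\le\Delta\cdot\mathit{EMI}.\tag{5}$$
For a profile $\psi$, let $\Delta_n(\psi)$ be the supremum of the distortion over all dimensions $d$ and all finite collections of $n$-sets in $\mathbb R^d$, with ground kernel $\psi(\|x-y\|^2)$.

The distortion is 1 exactly when EMI is PD on the collection. Listing a multiset more than once does not change it.

## III. Arbitrary and Nearly Discrete Ground Kernels

In this section we give three ways to make EMI definite and then show that the best of the three is optimal. The second uses couplings through a reference set, an idea from linear optimal transport [13].

**Theorem 1.** *For any ground kernel, a collection of $N$ $n$-sets has distortion at most $\min\{n,1+\sqrt N\}$. If the ground kernel is $\epsilon$-discrete, the distortion is also at most $1+\epsilon N$.*

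*Proof.* Every flow is bounded by $\min\{\chi_A(a),\chi_B(b)\}$, and this function divided by $n$ is itself a flow. Thus $\mathit{EMI}\le S\le n\cdot\mathit{EMI}$, which proves the bound $n$.

Let $M=[\mathit{EMI}(A_i,A_j)]$, let $m_k$ be its $k$-th column, and let $\Lambda$ be its diagonal part. If $M_{kk}=0$, then $m_k=0$ by (2) and the Cauchy–Schwarz inequality, and we discard $A_k$. Add a new point whose kernel values are all zero, and place mass there until all the multisets have equal mass. This does not change $M$. After scaling, each $A_i$ is a probability distribution.

Fix $k$. Draw $Z_k$ from $A_k$, and then draw each other $Z_j$ conditionally on $Z_k$ so that the law of $(Z_k,Z_j)$ is an optimal flow of mass 1 from $A_k$ to $A_j$. The matrix $C_k=[\mathbb E\,K(Z_i,Z_j)]$ is positive semidefinite. The law of every pair $(Z_i,Z_j)$ is a flow, so $0\le C_k\le M$. By construction and (2), the $k$-th column of $C_k$ is $m_k$. The Cauchy–Schwarz inequality then gives $C_k\succeq m_km_k^\top/M_{kk}$, and hence $\sum_kC_k\succeq M\Lambda^{-1}M$. It follows that
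$$P:=M+\frac1{2\sqrt N}\sum_kC_k+\frac{\sqrt N}2\Lambda\ \succeq\ \frac1{2\sqrt N}(M+\sqrt N\Lambda)\Lambda^{-1}(M+\sqrt N\Lambda)\ \succeq\ 0.$$
Entrywise, $M\le P\le(1+\sqrt N)M$.

Finally, let $K$ be $\epsilon$-discrete, and let $M_0$ be the intersection kernel matrix of the original multisets. The matrix $M-M_0$ has zero diagonal, and its $(i,j)$ entry lies between $0$ and $\epsilon\mu(A_i)=\epsilon M_{ii}$. So $M-M_0+\epsilon N\Lambda$ is diagonally dominant, and $P=M+\epsilon N\Lambda$ is positive semidefinite. ∎

For the lower bound we use two families of sets. Across the families, the similarity of two sets is concentrated on a perfect matching. Within a family, the same total is spread evenly over all pairs of elements.

**Lemma 1.** *Let $V$ be an abelian group of order $q$, and let $\lambda_{ij}\in V$ for $i,j\in[m]$. Suppose that $W_\xi=[\xi(\lambda_{ij})]$ has operator norm at most $\sigma$ for every nontrivial character $\xi$ of $V$. Let $\epsilon>0$ and $c=\min\{\epsilon,1/(1+\sigma)\}$. Then there are an $\epsilon$-discrete ground kernel and $2m$ disjoint $q$-element sets whose distortion satisfies*
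$$\frac1\Delta\le\frac1{mc}+\frac1q.$$

*Proof.* Let $A_i=\{a_{ig}:g\in V\}$ and $B_j=\{b_{jg}:g\in V\}$. Define a symmetric kernel with unit diagonal as follows. Two distinct points with the same letter have value $c/q$. The value $K(a_{ig},b_{jh})$ is $c$ if $h=g+\lambda_{ij}$, and $0$ otherwise.

The Fourier transform on $V$ splits the kernel matrix into one block of order $2m$ for each character. The blocks for the trivial character and for a nontrivial character $\xi$ are, respectively,
$$\Big(1-\frac cq\Big)I+c\,\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad\Big(1-\frac cq\Big)I+c\begin{pmatrix}0&W_\xi\\W_\xi^*&0\end{pmatrix}.$$
Both are positive semidefinite since $c(1+\sigma)\le1$. Thus $K$ is an $\epsilon$-discrete ground kernel.

EMI equals $q$ between a set and itself, $c$ between distinct sets of one family, and $qc$ between $A_i$ and $B_j$. Evaluate the quadratic form of any $P$ satisfying (5) with coefficient $1$ on each $A_i$ and $-1$ on each $B_j$. This gives $2m^2qc\le2\Delta(mq+m^2c)$, as required. ∎

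**Theorem 2.** *Let $n\geq1$ and $0<\epsilon\le1$.*

1. *For every $N\ge1$, there are an $\epsilon$-discrete ground kernel and a collection of at most $N$ $n$-sets with distortion at least $\frac19\min\{n,\sqrt N,1+\epsilon N\}$.*
2. *The supremum of the distortion over all $\epsilon$-discrete ground kernels and all finite collections of $n$-sets is exactly $n$.*

*Proof.* For the first claim we may assume $N\ge2$. Let $m$ be the largest power of 2 not exceeding $N/2$, and let $q$ be the largest power of 2 not exceeding $\min\{n,m\}$. Identify $[m]$ with the field $\mathbb F_m$. Choose an additive homomorphism $\pi$ from $\mathbb F_m$ onto a group $V$ of order $q$, and put $\lambda_{ij}=\pi(ij)$. For nontrivial $\xi$, the rows of $W_\xi$ are orthogonal, so we may take $\sigma=\sqrt m$. Since $m>N/4$,
$$mc\ge\tfrac14\min\{\epsilon N,\sqrt N\},\qquad q\ge\tfrac14\min\{n,\sqrt N\}.$$
Lemma 1 gives $8\Delta\ge\min\{n,\sqrt N,\epsilon N\}$. Adding $\Delta\ge1$ proves the claim.

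For the second claim we may assume $n\ge2$. Take $V=\mathbb Z_n$, identify $[m]$ with $\mathbb Z_n^k$, and let $\lambda_{ij}$ be the dot product of $i$ and $j$. Each $W_\xi$ is the $k$-th Kronecker power of a matrix $W=[\omega^{\ell gh}]_{g,h\in\mathbb Z_n}$, where $\omega$ is a primitive $n$-th root of unity and $0<\ell<n$. The $(g,h)$ entry of $WW^*$ is $n$ if $\ell(g-h)\equiv0\pmod n$, and $0$ otherwise. Hence $\|W\|^2=n\gcd(\ell,n)\le n^2/2$, and we may take $\sigma=2^{-k/2}m$. As $k\to\infty$ we have $mc\to\infty$, so the lower bound of Lemma 1 tends to $n$. Theorem 1 gives the matching upper bound. ∎

## IV. Radial Ground Kernels: A Dichotomy

The ground kernels of Section III were designed for the purpose. In this section the ground kernel is a prescribed radial kernel, and only the sets may be chosen.

**Theorem 3.** *Let $\psi$ be a profile, $n\ge2$, and $L=\max\{1,\ln n\}$.*

1. *If $\psi$ is doubling, then*
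$$\Delta_n(\psi)\le8e\,\sup_{s\ge0}\frac{\psi(s)}{\psi(2Ls)}.$$
*In particular, if $\psi(s)\le C\psi(2s)$ for all $s$, then $\Delta_n(\psi)=O_C\big((\log n)^{\log C}\big)$.*
2. *If $\psi$ is not doubling, then*
$$\frac{n}{2000\log^2n}\le\Delta_n(\psi)\le n.$$

No profile has an intermediate rate such as $\sqrt n$. Polynomial decay is known to help in kernel density evaluation as well; see Backurs et al. [14].

### A. Doubling Profiles

The approximating kernel is a pyramid match kernel [6] with the grids replaced by random partitions. The partitions come from min-wise hashing [15], [16], and the error is controlled by the dual program (3).

*Proof of Theorem 3, part 1.* Fix a finite collection of $n$-sets, and consider the finitely many points in their supports. For $\lambda>0$, let $g_x$ be the Gaussian density with mean $x$ and covariance $I/(4\lambda)$, and let $U_x\subset\mathbb R^{d+1}$ be the region under its graph. Draw an independent uniform sequence from $\bigcup_xU_x$. Label each $x$ by the first sample that lands in $U_x$, and partition the points into cells by label. Two points $x,y$ share a cell with probability
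$$J_\lambda(x,y)=\frac{\int\min\{g_x,g_y\}}{\int\max\{g_x,g_y\}}.$$
The denominator lies in $[1,2]$, and $\int\sqrt{g_xg_y}=e^{-\lambda s/2}$ for $s=\|x-y\|^2$. The Cauchy–Schwarz inequality and the bound $\min\{g_x,g_y\}\le\sqrt{g_xg_y}$ give
$$\tfrac14e^{-\lambda s}\le J_\lambda(x,y)\le e^{-\lambda s/2}.\tag{6}$$
For $\lambda=0$ use a single cell, so that (6) still holds. With $\nu$ as in (1), define
$$P(A,B)=4\int\mathbb E\sum_{\text{cells }Y}\min\{\mu_A(Y),\mu_B(Y)\}\,d\nu(\lambda).$$
This is a mixture of intersection kernels, so it is PD. A flow moves at most $\min\{\mu_A(Y),\mu_B(Y)\}$ inside a cell $Y$. Applying this to an optimal flow and using the left side of (6) gives $P\ge\mathit{EMI}$.

For the other direction, let $\Gamma$ be the supremum in the statement, and let $\alpha,\beta$ be optimal in (3). Charge the pair $(a,b)$ to $a$ if $K(a,b)\le2\alpha(a)$. Otherwise charge it to $b$, in which case $K(a,b)\le2\beta(b)$. For each partition, choose a flow that stays inside cells and has total mass $\sum_Y\min\{\mu_A(Y),\mu_B(Y)\}$.

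Suppose some pair is charged to $a$, and let $s_a$ be the least squared distance among such pairs. The flow on these pairs is at most $\chi_A(a)$, and it is zero unless one of them lies inside a cell. By (6), that event has probability at most
$$\min\{1,ne^{-\lambda s_a/2}\}\le(ne^{-\lambda s_a/2})^{1/L}\le e\cdot e^{-\lambda s_a/(2L)}.$$
After integration, the pairs charged to $a$ contribute at most
$$4e\,\chi_A(a)\,\psi\big(s_a/(2L)\big)\le4e\Gamma\chi_A(a)\psi(s_a)\le8e\Gamma\chi_A(a)\alpha(a)$$
to $P(A,B)$. The same argument applies to each $b$. Summing and using (3) gives $P\le8e\Gamma\cdot\mathit{EMI}$. Finally, $\Gamma\le C^{\lceil\log(2L)\rceil}$. ∎

### B. Non-Doubling Profiles

Suppose that about $j$ elements of one set are all unusually similar to about $j$ elements of another. EMI then grows like $j$, whereas the sum kernel grows like $j^2$. We show that when the similar elements cannot be identified from either set alone, every PD kernel must come close to the second behavior.

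We first need a scale at which a slight correlation changes the kernel by a large but controlled factor. The proof is in Appendix A.

**Lemma 2.** *Let $\psi$ be a non-doubling profile and $n\ge3$. There are $s>0$ and $0<r\le1/(2n^2)$ such that $G(t)=\psi(s(1-t))/\psi(s)$ satisfies $G(r)=n^2$ and $G(2r)\le n^6$.*

Fix such $s$, $r$, and $G$. Let $\Omega=\{-1,1\}^{n\times d}$. Write $x_1,\dots,x_n$ for the rows of $x\in\Omega$ and $x^1,\dots,x^d$ for its columns. Let $A(x)$ be the multiset with a unit mass at $\sqrt{s/(2d)}\,x_a$ for each $a\in[n]$. The matrix of ground kernel values between $A(x)$ and $A(y)$, divided by $\psi(s)$, is
$$\mathbf K(x,y)=\big[G(\langle x_a,y_b\rangle/d)\big]_{a,b\in[n]}.$$
By Birkhoff's theorem,
$$M(x,y):=\frac{\mathit{EMI}(A(x),A(y))}{\psi(s)}=\max_{\pi}\sum_a\mathbf K_{a\pi(a)}\le\|\mathbf K(x,y)\|_*,\tag{7}$$
where $\pi$ ranges over permutations and $\|\cdot\|_*$ is the sum of the singular values.

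For $0\le\rho\le n^{-2}$ and $0\le p\le1$, define a random pair $(x,y)$ in two steps. First draw $u,v\in\{0,1\}^n$ with independent coordinates, each equal to 1 with probability $p$. Then draw $(x,y)$ with density
$$\prod_{i=1}^d\big(1+\rho\langle u,x^i\rangle\langle v,y^i\rangle\big)\tag{8}$$
relative to the uniform distribution on $\Omega^2$. Each factor is non-negative and has mean 1, so this is a probability density. Denote the resulting expectation by $\mathbb E_{\rho,p}$.

**Lemma 3.** *If $d$ is large enough, then $\mathbb E_{r,1/n}M\ge n^2/4$, and for all $\rho$ and $p$,*
$$\mathbb E_{\rho,p}\|\mathbf K\|_*\le U(\rho,p):=2n+np\,G(\rho).$$

*Proof.* Given $u$ and $v$, the quantity $\langle x_a,y_b\rangle/d$ is an average of $d$ independent signs with mean $\rho u_av_b$. Its variance is at most $1/d$. Put
$$\mathbf K_0=[G(\rho u_av_b)]=\mathbf 1\mathbf 1^\top+(G(\rho)-1)uv^\top.$$
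The function $G$ is bounded and uniformly continuous on $[-1,1]$. By Chebyshev's inequality, we can choose $d$ so that the sum of the absolute entries of $\mathbf K-\mathbf K_0$ has conditional expectation at most 1 for all $\rho,u,v$. This sum bounds $\|\mathbf K-\mathbf K_0\|_*$. Also $\|\mathbf K_0\|_*\le n+G(\rho)\|u\|_2\|v\|_2$ and $\mathbb E\|u\|_2\|v\|_2\le np$. The upper bound follows.

Now let $\rho=r$ and $p=1/n$. Both $u$ and $v$ are nonzero with probability at least $(1-1/e)^2>0.39$, and then $\mathbf K_0$ has an entry equal to $n^2$. Since $M$ is at least the largest entry of $\mathbf K$, we get $\mathbb E_{r,1/n}M\ge0.39n^2-1\ge n^2/4$. ∎

The next lemma is the constraint imposed by definiteness. It follows the idea of Nisan and Szegedy's degree bound for the OR function [17], and the density (8) plays the role of a pattern matrix [18]. These tools also lie behind [10]. We use Markov's inequality for polynomials (see [17]): a real polynomial $Q$ of degree at most $D$ satisfies $\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|$.

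Let $R=\lceil5\log n\rceil$. For a function $F(\rho,p)\ge0$, define
$$\mathcal LF=F(0,0)+\frac{8R^2}{n^2}\sup_{1/n\le p\le1}\frac{F(r,p)}p+2^{-R}F(2r,1/n).$$
The functional $\mathcal L$ is monotone and positively homogeneous.

**Lemma 4.** *If $P$ is a PD kernel on $\Omega$ and $F(\rho,p)=\mathbb E_{\rho,p}P(x,y)$, then $F\ge0$ and $F(r,1/n)\le\mathcal LF$.*

*Proof.* Write $P(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Expanding (8) and using the independence of $u$ and $v$ gives
$$F(\rho,p)=\sum_{T\subseteq[d]}\rho^{|T|}\|\Phi_T\|^2,\qquad\Phi_T=\mathbb E_{u,x}\Big[\Phi(x)\prod_{i\in T}\langle u,x^i\rangle\Big],\tag{9}$$
where in $\Phi_T$ the matrix $x$ is uniform and independent of $u$. The vector $\Phi_T$ is a polynomial in $p$ of degree at most $|T|$, and it vanishes at $p=0$ unless $T$ is empty. Hence $F(\rho,p)=\sum_k\rho^kq_k(p)$, where each $q_k$ is a non-negative polynomial of degree at most $2k$. Moreover, $q_0$ is the constant $F(0,0)$, and $p^2$ divides $q_k$ for $k\ge1$.

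If $8R^2\ge n$, the middle term of $\mathcal LF$ is already at least $F(r,1/n)$. So assume $8R^2<n$. The polynomial
$$Q(p)=\frac1p\sum_{k=1}^Rr^kq_k(p)$$
has degree less than $2R$, vanishes at 0, and is non-negative on $[0,1]$. Let $Q_{\max}$ be its maximum there. Markov's inequality gives
$$Q(p)\le\frac{8R^2}nQ_{\max}\qquad(0\le p\le1/n).$$
Since $8R^2/n<1$, the maximum is attained in $[1/n,1]$, where $Q(p)\le F(r,p)/p$. Therefore
$$\sum_{k=1}^Rr^kq_k(1/n)=\frac{Q(1/n)}n\le\frac{8R^2}{n^2}\sup_{1/n\le p\le1}\frac{F(r,p)}p.$$
The terms of higher order satisfy $\sum_{k>R}r^kq_k(1/n)\le2^{-R}F(2r,1/n)$. Adding $q_0$ completes the proof. ∎

*Proof of Theorem 3, part 2.* The upper bound is part of Theorem 1, and the lower bound is trivial for $n=2$. Let $n\ge3$, and let $\Delta$ be the distortion of $\{A(x):x\in\Omega\}$. There is a PD kernel $P$ on $\Omega$ with $M\le P\le\Delta M$. By (7) and Lemmas 3 and 4,
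$$\frac{n^2}4\le F(r,1/n)\le\mathcal LF\le\Delta\,\mathcal LU.$$
By Lemma 2 and the bounds $2^{-R}\le n^{-5}$ and $R\ge8$,
$$\mathcal LU\le2n+\frac{8R^2}{n^2}(2n^2+n^3)+\frac{2n+n^6}{n^5}\le14R^2n.$$
Since $R\le5.7\log n$ for $n\geq3$, we conclude that
$$\Delta\ge\frac{n^2}{4\,\mathcal LU}\ge\frac n{56R^2}\ge\frac n{2000\log^2n}.\tag{10}$$
∎

### C. Nested Transformations

Gardner et al. [1] proved that the transformation
$$\mathrm T[K](x,y)=\frac{K(x,y)}{K(x,x)+K(y,y)-K(x,y)}$$
sends PD kernels to PD kernels. They proposed applying its $k$-th iterate $\mathrm T^{(k)}$ either to the ground kernel or to EMI, and showed that a fixed finite collection of disjoint sets yields a PD kernel once $k$ is large enough. Theorem 3 limits both remedies.

**Corollary 1.** *Let $K$ have a non-doubling profile with $\psi(0)=1$, and let $n\ge3$.*

1. *For every $k$, some collection of $n$-sets has distortion at least $n/(2000\log^2n)$ under the ground kernel $\mathrm T^{(k)}[K]$.*
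2. *Under the ground kernel $K$, there is a collection of $n$-sets on which $\mathrm T^{(k)}[\mathit{EMI}]$ is not PD for any $k\ge1$ with $k<\log n-2\log\log n-11$.*

*Proof.* On a kernel with unit diagonal and values in $[0,1]$, the transformation acts by $z\mapsto z/(2-z)\in[z/2,z]$. Thus $2^{-k}K\le\mathrm T^{(k)}[K]\le K$. The kernel $\mathrm T^{(k)}[K]$ is continuous, radial, and PD in every dimension, and these bounds show that its profile is not doubling. The first claim follows from (10).

For the second, use the collection $\{A(x)\}$, on which EMI has constant diagonal $n$. Since $\mathrm T$ ignores scaling, $\mathit{EMI}\le2^kn\,\mathrm T^{(k)}[\mathit{EMI}]\le2^k\mathit{EMI}$. If the middle kernel is PD, then $2^k\ge n/(2000\log^2n)$ by (10). ∎

## V. Conclusion

We determined the worst-case cost of replacing EMI by a PD kernel. For general ground kernels no substitute improves on the sum kernel, however close the ground kernel is to the discrete one. For radial kernels the answer depends only on the tail. A doubling tail permits polylogarithmic error, and any other tail leaves at most a factor $O(\log^2n)$ to be gained over the sum kernel.

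Several questions remain. We have not closed the gap between $n/\log^2n$ and $n$ for non-doubling profiles, or the gap of $(\log\log n)^\gamma$ in Appendix C. Our radial examples need a dimension that grows with $n$, and we do not know the optimal error for the Gaussian kernel in a fixed dimension. The lower bounds also rely on pairs of sets with small similarity, which is only polynomially small in Appendix B. It would be useful to know the optimal error when similarities below a given level may be ignored.

## Appendix A: Choosing the Scale

*Proof of Lemma 2.* Put $H=n^2$. Since $\psi$ is not doubling, there is $s_0>0$ with $\psi(s_0)\ge H^{4H}\psi(2s_0)$. Let $\ell=s_0/(4H)$. The function $-\ln\psi$ is concave, so its average slope on any subinterval of $[0,s_0]$ is at least its average slope on $[s_0,2s_0]$. Hence
$$\psi(t-\ell)\ge H\psi(t)\qquad(\ell\le t\le s_0).$$
As long as $s_j\ge\ell$, continuity therefore lets us choose $\delta_j\in(0,\ell]$ so that $s_{j+1}=s_j-\delta_j$ satisfies $\psi(s_{j+1})=H\psi(s_j)$. Because $\psi$ is bounded, there is a first index $J$ with $s_J<s_0/2$. Since $\ell\le s_0/36$, the steps $\delta_J$ and $\delta_{J+1}$ are also defined.

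Suppose that $\delta_{j+2}<\delta_j-\delta_{j+1}$ for every $j<J$. Summing gives $\delta_2+\dots+\delta_{J+1}<\delta_0$. Then $s_0-s_J\le3\ell<s_0/2$, a contradiction. So some $j<J$ satisfies $\delta_j\le\delta_{j+1}+\delta_{j+2}$.

Take $s=s_j$ and $r=\delta_j/s$. Then $r\le2\ell/s_0=1/(2n^2)$ and $G(r)=H$. Also $s(1-2r)=s_j-2\delta_j\ge s_{j+3}$, so $G(2r)\le H^3$. ∎

## Appendix B: The Gaussian Kernel in Logarithmic Dimension

The Gaussian kernel factors over coordinates, which lets us take powers of one fixed example.

**Proposition 1.** *Let $\psi(s)=e^{-s}$ and $0<\delta<1$. There is $C=C(\delta)$ with the following property. For all large $n$, some collection of at most $n^C$ $n$-sets, in dimension at most $C\log n$, has distortion at least $n^{1-\delta}$. All ground kernel values between its points are at least $n^{-C}$.*

*Proof.* Fix $n_0\ge3$ with $n_0/(2000\log^2n_0)\ge n_0^{1-\delta/2}$. Take $s,r,d,\Omega,M,\mathbf K,U,\mathcal L$ from Section IV-B with $n_0$ in place of $n$, and put $k=\lfloor\log n/\log n_0\rfloor$. For $\mathbf x=(x^{(1)},\dots,x^{(k)})\in\Omega^k$, let
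$$A(\mathbf x)=A(x^{(1)})\times\dots\times A(x^{(k)}).$$
These are $2^{n_0dk}$ $n$-sets in $\mathbb R^{dk}$, and all squared distances between their points are at most $2sk$. It remains to bound their distortion $\Delta$.

The ground kernel matrix between two such sets is a Kronecker product. Products of permutations are permutations, and $\|\cdot\|_*$ is multiplicative under Kronecker products. Hence
$$\prod_jM(x^{(j)},y^{(j)})\le\frac{\mathit{EMI}(A(\mathbf x),A(\mathbf y))}{\psi(s)^k}\le\prod_j\|\mathbf K(x^{(j)},y^{(j)})\|_*.$$
Let $P$ satisfy (5). Let $F(\theta_1,\dots,\theta_k)$ be the expectation of $P/\psi(s)^k$ when the pairs $(x^{(j)},y^{(j)})$ are drawn independently with parameters $\theta_j=(\rho_j,p_j)$. Put $\theta^*=(r,1/n_0)$. Lemma 3 gives
$$F(\theta^*,\dots,\theta^*)\ge(n_0^2/4)^k,\qquad F(\theta_1,\dots,\theta_k)\le\Delta\prod_jU(\theta_j).$$

Averaging a PD kernel over one pair $(x^{(j)},y^{(j)})$ leaves a PD kernel in the other variables $\mathbf x',\mathbf y'$. Indeed, the expansion (9) writes the average as $\sum_T\rho_j^{|T|}\langle\Phi_T(\mathbf x'),\Phi_T(\mathbf y')\rangle$. Lemma 4 therefore applies to each argument of $F$ with the others held fixed. By induction on $j$,
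$$F(\theta^*,\dots,\theta^*,\theta_{j+1},\dots,\theta_k)\le\Delta\,(\mathcal LU)^j\prod_{i>j}U(\theta_i).$$
Taking $j=k$ and using the estimate in (10), we obtain
$$\Delta\ge\Big(\frac{n_0^2}{4\,\mathcal LU}\Big)^k\ge n_0^{k(1-\delta/2)}\ge(n/n_0)^{1-\delta/2}.$$
This is at least $n^{1-\delta}$ for large $n$. ∎

## Appendix C: The Rational Quadratic Kernel

The exponent in the first part of Theorem 3 cannot be lowered. We show this with the cosets of a code, following the construction and Fourier argument that Khot and Naor [8] used for EMD.

**Proposition 2.** *Let $\psi(s)=(1+s)^{-\gamma}$ with $\gamma>0$. There is $c_\gamma>0$ such that, for all large $n$,*
$$c_\gamma\Big(\frac{\log n}{\log\log n}\Big)^\gamma\le\Delta_n(\psi)\le8e\,(2\ln n)^\gamma.$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $m=\lfloor4\log n\rfloor$. By the Gilbert–Varshamov bound [19], there is an absolute constant $c>0$ such that, for large $m$, some linear code in $\mathbb F_2^m$ has dimension at least $3m/4$ and minimum weight at least $cm$. Let $V$ be its dual, so that $|V|\le2^{m/4}\le n$.

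Put $\ell=(\gamma/c)\ln m$, which is at most $m/2$ for large $m$. Place $\mathbb F_2^m$ in $\mathbb R^m$ so that squared distance is Hamming distance divided by $\ell$. Our sets are the cosets $x+V$. A translation matches every point of one coset to a nearest point of another, so
$$\mathit{EMI}(x+V,y+V)=|V|\,\psi\big(\operatorname{dist}(x-y,V)/\ell\big),$$
where $\operatorname{dist}$ is Hamming distance.

Let $P$ satisfy (5), and regard its feature map $\Phi$ as a $V$-periodic function on $\mathbb F_2^m$. Its Fourier coefficients vanish outside $V^\perp$. Let $x$ and $z$ be independent and uniform, and obtain $y$ from $x$ by flipping each bit independently with probability $\ell/m$. Then
$$\mathbb EP(x,y)=\sum_{w\in V^\perp}\Big(1-\frac{2\ell}m\Big)^{|w|}\|\widehat\Phi(w)\|^2\le\mathbb EP(x,z)+m^{-2\gamma}\,\mathbb EP(x,x).$$
Since $\psi$ is decreasing and convex, the left side is at least $|V|\psi(1)$. By Hoeffding's inequality and a union bound, $\operatorname{dist}(x-z,V)\le m/8$ has probability at most $2^{m/4}e^{-9m/32}\le e^{-m/10}$. Dividing by $|V|$ gives
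$$2^{-\gamma}\le\Delta\Big(\big(8\ell/m\big)^\gamma+e^{-m/10}+m^{-2\gamma}\Big),$$
and the lower bound follows. ∎
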